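# Estimation of extreme conditional quantiles in a heavy-tailed location-dispersion model with a rough regression function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y=a(x)+b(x)Z$ on a well-spread deterministic design in $\mathbb R^d$. The errors are independent, and their common law is unknown, with a Pareto-type upper tail. The dispersion function $b$ is Hölder of order $s>0$. The regression function $a$ is Hölder of order $r\ge0$, where $r=0$ means that it is only bounded. The orders and a bound on the Hölder norms are supposed known. We first show that $b$ can be estimated, up to a multiplicative constant, at the usual nonparametric rate for every $r>0$, and within a logarithmic factor of this rate for $r=0$. We deduce an estimator of extreme conditional quantiles which, under a second-order condition and explicit rate conditions, is asymptotically Gaussian at the unconditional rate. This extends the main theorem of Ahmad, Deme, Diop, Girard and Usseglio-Carleve (2020), where $r=s=2$, and enlarges its range in that case too. Finally, we determine the minimax rate for the uniform relative error over a Hall-type class, exactly for $r>0$ and up to a logarithmic factor for $r=0$.

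**MSC2020 subject classifications:** Primary 62G32; secondary 62G08, 62C20.

**Keywords and phrases:** Extreme conditional quantile, tail-index, dispersion function, blind deconvolution, minimax rate.

## 1. Introduction

High quantiles of a heavy-tailed response $Y$ are hard to estimate in the presence of a covariate $x\in\mathbb R^d$, because few large observations are available near a given $x$. For purely nonparametric estimators based on a sample fraction $k_n/n$ and a bandwidth $h$, the effective sample size is only $k_nh^d$, see [8]. The proportional tails model [11] allows the tail-index to be estimated from the whole sample. Its scedasis function, however, is still estimated from about $k_nh^d$ exceedances. Accordingly, the unconditional rate for extreme quantiles of level $\alpha_n$ is obtained in [4, Theorem 1.4] under the condition $h^{d/2}\log(k_n/(n\alpha_n))\to\infty$.

Ahmad, Deme, Diop, Girard and Usseglio-Carleve [2] work in the location-dispersion model $Y=a(x)+b(x)Z$. They estimate $a$ and $b$ from central quantiles and apply the Hill [17] and Weissman [20] estimators to the residuals. Their main result, [2, Theorem 4.4], gives the same Gaussian limit as in the absence of covariates. It requires $a$, $b$ and the distribution function of $Z$ to be twice continuously differentiable, and its bandwidth conditions force

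$$k_n=o\big((n/\log n)^{\min\{4/(d+4),\,2/d\}}\big).\tag{1.1}$$

A general theory for residuals $\hat Z_i$ is developed in [14] and carried over to functional covariates in [6]. It rests on the condition that $\sqrt{k_n}\max_i|\hat Z_i-Z_i|/(1+|Z_i|)$ tends to zero in probability. In all these residual-based results, the regression function must therefore be estimated faster than $k_n^{-1/2}$.

Some smoothness of $a$ may look indispensable. An extreme conditional quantile is nearly proportional to $b(x)$. Yet, with Gaussian errors on a grid, a regression function of Hölder order $r$ prevents $b$ from being estimated faster than $n^{-2r/d}$, see [19, 5].

We show that this obstruction disappears when $Z$ has a Pareto-type upper tail, even though the law of $Z$ is unknown. Let $a$ and $\log b$ belong to known Hölder balls of orders $r\ge0$ and $s>0$. Let the law of $Z$ range over a Hall-type class with second-order parameter $\rho<0$ and smallest tail-index $\gamma_1$. For well-spread designs, and for the extreme levels $\alpha_n$ specified in Theorem 4.4, the minimax rate for the uniform relative error is

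$$\frac{\log(k_n/(n\alpha_n))}{\sqrt{k_n}}+\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}}+\alpha_n^{\gamma_1}\Big(\frac{\log n}{n}\Big)^{\frac{r}{2r+d}},\qquad k_n=\lfloor n^{\frac{-2\rho}{1-2\rho}}\rfloor.\tag{1.2}$$

This is exact for $r>0$. For $r=0$, that is, for an arbitrary bounded regression function, our upper bound has an extra logarithmic factor in the second term. Each term is already a lower bound when only one of the three components of the model is unknown. Apart from that logarithm, the regularity of $a$ enters only through the last term, where it is damped by $\alpha_n^{\gamma_1}$. We also prove Gaussian limits. For $r=s=2$, they include those of [2], under conditions weaker than (1.1).

The main new tool is a stability inequality, Proposition A.1: a change of scale of a heavy-tailed law cannot be imitated by mixing over bounded shifts. Several other ingredients are borrowed.

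- The comparison of two samples through cross-convolutions comes from blind channel identification [21].
- The analyticity of the Fourier transform of a light-tailed signal is exploited, for deconvolution with unknown noise, in [13].
- Multiscale criteria go back at least to [9, 10], and cross-fitting is described in [7].
- The tail step fits departures from the Pareto law, in the spirit of [12], by least squares in an additive hazard model [1]. The insensitivity of the Hill estimator to heterogeneous scales is known from [11].
- The lower bounds use the constructions of [16] and [18, Chapter 2].

The contribution is theoretical. Our first-step estimators differ from those of [2] and minimize criteria over large finite sets; no efficient algorithm is claimed.

Section 2 sets out the model and Section 3 the estimators. The results are stated in Section 4 and made explicit for Student errors in Section 5. The Appendix contains the proofs.

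## 2. Location-dispersion model with a rough regression function

Let $\Pi\subset\mathbb R^d$ be compact with nonempty interior. The response and the deterministic covariate $x\in\Pi$ satisfy

$$Y=a(x)+b(x)Z,\tag{2.1}$$

where $b>0$ and, for some $c_Z>0$ and some tail-index $\gamma>0$,

$$\bar F_Z(z):=\mathbb P(Z>z)=c_Zz^{-1/\gamma}(1+B(z)),\qquad B(z)\to0\ \text{ as } z\to\infty.\tag{2.2}$$

Property (2.2) follows from the second-order condition used in [2], see Lemma A.4. No density, moment or lower-tail condition is imposed. With $q_Z(\alpha)=\inf\{z:\bar F_Z(z)\le\alpha\}$, the conditional quantiles are

$$q_Y(\alpha\mid x)=a(x)+b(x)q_Z(\alpha).$$

We fix an interior point $x_0$ of $\Pi$ and normalize the scale by $b(x_0)=1$. This differs from the convention of [2] by a constant factor in $b$ and $Z$, which affects neither $q_Y$ nor the second-order condition. When $a$ is smooth, the location is normalized by $\bar F_Z(0)=\mu$ for a given $\mu\in(0,1)$.

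For $t>0$, let $\mathcal H^t(L)$ be the set of functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $L$, those of order $\lceil t\rceil-1$ being Hölder with exponent $t-\lceil t\rceil+1$ and constant $L$. Let $\mathcal H^0(L)$ be the set of all functions bounded by $L$. We shall assume that $a$ and $\log b$ are restrictions of elements of $\mathcal H^r(L)$ and $\mathcal H^s(L)$, and we write

$$\delta_n=\Big(\frac{\log n}{n}\Big)^{\frac r{2r+d}},\qquad \varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\frac s{2s+d}}\times\begin{cases}1&\text{if } r>0,\\ (\log n)^{3(d+2)(1+1/\gamma)}&\text{if } r=0.\end{cases}$$

In particular, $\delta_n=1$ when $r=0$.

## 3. Inference

We observe $Y_i=a(x_i)+b(x_i)Z_i$, $i=1,\dots,n$, at distinct points of $\Pi$. For $t>0$, let $h_n(t)$ be the largest power of $1/2$ not exceeding $(\log n/n)^{1/(2t+d)}$. Consider the half-open dyadic cubes of side $h_n(r\vee s)$ contained in $\Pi$, and let $\Pi_n$ be the closure of their union. If $\Pi=[0,1]^d$, then $\Pi_n=\Pi$. Put $I_n=\{i:x_i\in\Pi_n\}$ and $m_n=\operatorname{card}(I_n)$.

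Let $\mathcal Q_n$ be the family of all dyadic subcubes of these cubes, the cubes themselves included, that have side at least $1/n$ and contain at least three design points. It has $O(n\log n)$ elements.

Dyadic cubes are nested or disjoint, so $I_n$ can be ordered in such a way that the points of each $Q\in\mathcal Q_n$ are consecutive. We allocate the indices cyclically, in this order, to three folds $I_n^{(\omega)}$, $\omega\in\mathbb Z/3\mathbb Z$. Each fold then contains at least one fifth of the points of each $Q\in\mathcal Q_n$.

### 3.1. Estimation of the regression and dispersion functions

Fix $\omega$. The regression function is estimated on fold $\omega+1$ and the dispersion function on fold $\omega+2$. In each case, "$i\in Q$" refers to the indices of the relevant fold with $x_i\in Q$, and $N_Q$ is their number. A *net* of a class of functions is a nonrandom finite subset that is $1/n$-dense for the uniform norm on $\Pi$.

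If $r=0$, set $\hat a_n^{(\omega)}=0$. Otherwise, let $\hat a_n^{(\omega)}$ minimize, over $f$ in a net of $\mathcal H^r(L)$,

$$\max_{Q\in\mathcal Q_n}N_Q^{-1/2}\Big|\sum_{i\in Q}\big(\mathbb 1_{\{Y_i>f(x_i)\}}-\mu\big)\Big|.\tag{3.1}$$

For a finite signed measure $\Gamma$ on $\mathbb R$ with total mass zero, let

$$\|\Gamma\|=\int_{\mathbb R}\frac{|\Gamma((-\infty,y])|}{1+y^2}\,dy .$$

Let $\mathcal G(R)$ be the set of probability measures on $[-R,R]$. Put $R_n=Le^L$ if $r=0$ and $R_n=\delta_n^{1/2}$ if $r>0$. Two probability measures are compared through

$$D_n(P,P')=\inf_{G,G'\in\mathcal G(R_n)}\|G'*P-G*P'\|.$$

If $P=G*F$ and $P'=G'*F$ with $G,G'\in\mathcal G(R_n)$, then $D_n(P,P')=0$ whatever the law $F$. This is why neither the law of $Z$ nor the remaining location errors need to be estimated.

For a function $g$, let $P_Q^g$ be the empirical distribution of $e^{-g(x_i)}(Y_i-\hat a_n^{(\omega)}(x_i))$, $i\in Q$. We set $\hat b_n^{(\omega)}=e^{\hat g}$, where $\hat g$ minimizes

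$$\max_{Q,Q'\in\mathcal Q_n}(N_Q\wedge N_{Q'})^{1/2}\,D_n(P^g_Q,P^g_{Q'})\tag{3.2}$$

over a net of $\{g\in\mathcal H^s(L):g(x_0)=0\}$.

### 3.2. Estimation of the conditional tail-index

The residuals are

$$\hat Z_i=\big(Y_i-\hat a_n^{(\omega)}(x_i)\big)/\hat b_n^{(\omega)}(x_i),\qquad i\in I_n^{(\omega)}.$$

Denote by $\hat Z_{1,m_n}\le\dots\le\hat Z_{m_n,m_n}$ the order statistics of the three folds pooled together. Let $(k_n)$ be an intermediate sequence of integers, that is, $k_n\to\infty$ and $k_n/n\to0$. Put $\hat u_n=\hat Z_{m_n-k_n,m_n}$ and

$$M_j=\frac1{k_n}\sum_{i=0}^{k_n-1}\int_1^{\hat Z_{m_n-i,m_n}/\hat u_n}y^{-j-1}\,dy,\qquad j\ge0.$$

For a fixed integer $J\ge0$, let $(\hat\theta_0,\dots,\hat\theta_J)$ solve the linear system

$$\sum_{j'=0}^JM_{j+j'}\,\hat\theta_{j'}=1-jM_j,\qquad j=0,\dots,J,\tag{3.3}$$

and set $\hat\gamma_n=1/\hat\theta_0$. For $J=0$, this is the Hill estimator $M_0$. For $J\ge1$, the additional coefficients absorb the effect of the location errors on the tail.

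### 3.3. Estimation of extreme conditional quantiles

We define

$$\hat q_{n,Z}(\alpha)=\hat u_n\Big(\frac{k_n}{m_n\alpha}\exp\Big(-\sum_{j=1}^J\frac{\hat\theta_j}{j}\Big)\Big)^{\hat\gamma_n},\qquad \tilde q_{n,Y}(\alpha\mid x)=\hat a_n^{(0)}(x)+\hat b_n^{(0)}(x)\,\hat q_{n,Z}(\alpha).$$

For $J=0$, $\hat q_{n,Z}$ is the Weissman estimator. If $\hat u_n\le0$, if (3.3) is singular, or if $\hat\theta_0\le0$, the estimators take arbitrary values. The probability of these events tends to zero.

## 4. Main results

The first assumption concerns the sampling scheme.

**(A.1)** $Z_1,\dots,Z_n$ are independent copies of a variable $Z$ satisfying (2.2), and $m_n/n\to1$. There is $c_0>0$ such that, for $n$ large, every dyadic cube contained in $\Pi$ with side $\ell\ge n^{-1/d}\log n$ contains at least $c_0n\ell^d$ design points.

The designs of [2] satisfy this condition. There, $\partial\Pi$ has measure zero, and each $x_i$ lies in its own cell of a partition of $\Pi$ into cells of volume of order $1/n$ and diameter $O(n^{-1/d})$. The cells contained in a cube as above cover the concentric cube of half its side, which gives the lower bound. The cells of the points outside $\Pi_n$ lie in a shrinking neighbourhood of $\partial\Pi$, which gives $m_n\sim n$.

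The next two assumptions are regularity conditions.

**(A.2)** $a\in\mathcal H^r(L)$, $\log b\in\mathcal H^s(L)$ and $b(x_0)=1$, where $r\ge0$, $s>0$ and $L>0$ are known.

**(A.3)** If $r>0$, there is $K\ge1$ such that $|z|/K\le|\bar F_Z(z)-\mu|\le K|z|$ for $|z|\le1/K$.

Condition (A.3) is void when $r=0$. It holds if $\bar F_Z(0)=\mu$ and $Z$ has a continuous positive density near $0$. The last assumption is the second-order condition of [2], stated for $U_Z=q_Z(1/\cdot)$.

**(A.4)** There are $\rho<0$ and a function $A$ of constant sign, tending to zero, such that for all $t>0$,

$$\lim_{z\to\infty}\frac1{A(z)}\Big(\frac{U_Z(tz)}{U_Z(z)}-t^\gamma\Big)=t^\gamma\,\frac{t^\rho-1}\rho .$$

The function $|A|$ is then regularly varying with index $\rho$, see [15, Section 2.3]. We begin with the first-step estimators.

**Theorem 4.1.** *Assume (A.1)–(A.3). There is $C>0$ such that, with probability tending to one, for each $\omega$,*

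$$\sup_{x\in\Pi_n}|\hat a_n^{(\omega)}(x)-a(x)|\le C\delta_n\quad\text{and}\quad\sup_{x\in\Pi_n}\Big|\log\frac{\hat b_n^{(\omega)}(x)}{b(x)}\Big|\le C\varepsilon_n.$$

The power of $n$ in the second bound does not depend on $r$. It is unchanged even for $r=0$, where $a$ cannot be estimated consistently.

The limiting distributions involve the constants

$$\mathsf m_J=\frac1{1-\rho}\prod_{j=1}^J\Big(1+\frac1{j\gamma}\Big)\frac{j\gamma+\rho}{j\gamma+1-\rho},\qquad\sigma_J=\gamma\prod_{j=1}^J\Big(1+\frac1{j\gamma}\Big).$$

**Theorem 4.2.** *Assume (A.1)–(A.4). Let $(k_n)$ be an intermediate sequence such that $\sqrt{k_n}A(n/k_n)\to\beta\in\mathbb R$ and*

$$\sqrt{k_n}\,\big(\delta_n(k_n/n)^\gamma\big)^{J+1}\to0.\tag{4.1}$$

*Then $\sqrt{k_n}(\hat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(\beta\,\mathsf m_J,\sigma_J^2)$. Condition (4.1) follows from the other assumptions whenever $(J+1)\gamma>-\rho$.*

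For $J=0$, the limit is $\mathcal N(\beta/(1-\rho),\gamma^2)$, as in [2, Theorem 4.3]. For $J$ large enough, neither the dimension nor the smoothness restricts $k_n$, at the price of a larger variance. For instance, $\sigma_1^2=(1+\gamma)^2$ is the familiar variance of the generalized Pareto maximum likelihood estimator [15, Section 3.4].

The next result extends [2, Theorems 4.4 and 4.5]. Write

$$v_n=\sqrt{k_n}\big/\log\big(k_n/(n\alpha_n)\big).$$

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, let $(\alpha_n)\subset(0,1)$ satisfy $n\alpha_n/k_n\to0$, $v_n\to\infty$ and*

$$v_n\big(\varepsilon_n+\alpha_n^\gamma\delta_n\big)\to0.\tag{4.2}$$

*Then*

$$\sup_{x\in\Pi_n}\Big|v_n\Big(\frac{\tilde q_{n,Y}(\alpha_n\mid x)}{q_Y(\alpha_n\mid x)}-1\Big)-\sqrt{k_n}(\hat\gamma_n-\gamma)\Big|\xrightarrow{\mathbb P}0.$$

*In particular, for any sequence $t_n\in\Pi_n$,*

$$v_n\Big(\frac{\tilde q_{n,Y}(\alpha_n\mid t_n)}{q_Y(\alpha_n\mid t_n)}-1\Big)\xrightarrow{d}\mathcal N(\beta\,\mathsf m_J,\sigma_J^2).$$

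When $r=s=2$, condition (1.1) implies $\sqrt{k_n}\,\delta_n=\sqrt{k_n}\,\varepsilon_n\to0$. Hence (4.1) and (4.2) hold with $J=0$, and the limit of [2, Theorem 4.4] is recovered for all the sequences $(k_n,\alpha_n)$ allowed there. The new range is larger. For $\alpha_n=1/n$ and $k_n$ growing polynomially, (4.1) and (4.2) hold with $J=0$ as soon as

$$k_n=o\big((n/\log n)^{4/(d+4)}(\log n)^2\big).$$

This gains a logarithmic factor over (1.1) when $d\le4$, and a power of $n$ when $d>4$.

The last theorem shows that both terms in (4.2) reflect unavoidable errors. Fix $0<\gamma_1<\gamma_2$, $\rho<0$ and $K\ge1$. Let $\mathcal P$ be the set of triples $(a,b,F_Z)$ that satisfy (A.2), (A.3) with this $K$, $\mathbb P(|Z|>K)\le1/8$, and (2.2) with

$$\gamma\in[\gamma_1,\gamma_2],\qquad c_Z\in[1/K,K],\qquad|B(z)|\le Kz^{\rho/\gamma}\ \text{ for } z\ge K.$$

For an estimator $\hat q$, let $\mathcal L_n(\hat q)=\sup_{x\in\Pi_n}|\hat q(x)/q_Y(\alpha_n\mid x)-1|$.

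**Theorem 4.4.** *Assume (A.1). Let $k_n=\lfloor n^{-2\rho/(1-2\rho)}\rfloor$, and let $(\alpha_n)$ satisfy $n\alpha_n/k_n\to0$ and $v_n\to\infty$.*

*(i) If $(J+1)\gamma_1\ge-\rho$, then, with $\varepsilon_n$ evaluated at $\gamma=\gamma_1$,*

$$\lim_{T\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\Big(\mathcal L_n\big(\tilde q_{n,Y}(\alpha_n\mid\cdot)\big)>T\big(v_n^{-1}+\varepsilon_n+\alpha_n^{\gamma_1}\delta_n\big)\Big)=0,$$

*and $\hat\gamma_n-\gamma=O_{\mathbb P}(n^{\rho/(1-2\rho)})$ uniformly over $\mathcal P$.*

*(ii) If $K$ is large enough, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat q}\ \sup_{\mathcal P}\ \mathbb P\Big(\mathcal L_n(\hat q)\ge c\big(v_n^{-1}+(\log n/n)^{\frac s{2s+d}}+\alpha_n^{\gamma_1}\delta_n\big)\Big)>0,$$

*where the infimum is over all estimators.*

The two bounds match when $r>0$. For example, if $r>0$, $K$ is large and $\alpha_n=1/n$, the unconditional rate $n^{\rho/(1-2\rho)}\log n$ is attainable over $\mathcal P$ if and only if

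$$\frac{-\rho}{1-2\rho}\le\min\Big\{\frac s{2s+d},\ \gamma_1+\frac r{2r+d}\Big\}.$$

When $r=0$, the bounds differ at most by the logarithmic factor in $\varepsilon_n$. Its optimal power is not determined here.

## 5. Illustration on Student errors

Let $Z$ follow a Student law with $\nu$ degrees of freedom, so that $\gamma=1/\nu$ and $\rho=-2/\nu$. Take $s=2$ and $\alpha_n=1/n$, and apply Theorem 4.4(i) with $\gamma_1=1/\nu$, $\mu=1/2$ and $J=1$. Up to logarithms, the errors are $O_{\mathbb P}(n^{-e})$, with $e$ as follows.

| Result | Regression function | Tail-index | Extreme conditional quantile |
|---|---|---|---|
| [2] | twice differentiable | $\min\{\frac2{\nu+4},\frac2{d+4},\frac1d\}$ | $\min\{\frac2{\nu+4},\frac2{d+4},\frac1d\}$ |
| Theorem 4.4 | twice differentiable | $\frac2{\nu+4}$ | $\min\{\frac2{\nu+4},\frac2{d+4}\}$ |
| Theorem 4.4 | bounded | $\frac2{\nu+4}$ | $\min\{\frac2{\nu+4},\frac2{d+4},\frac1\nu\}$ |

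The last two rows coincide when $\nu\le4$. For the three Student laws simulated in [2], an arbitrary bounded regression function therefore gives the same exponent as a smooth one, in every dimension.

## Appendix A: Proofs

Paragraph A.1 gathers elementary tools. Paragraph A.2 proves the stability inequality and analyses the three estimation steps. The theorems are deduced in Paragraph A.3.

We write $\theta=1/\gamma$, $k=k_n$, $m=m_n$, $F$ for the law of $Z$, and $\bar B(u)=\sup_{z\ge u}|B(z)|$. Enlarging $K\ge1$ if needed, we have $\mathbb P(|Z|>K)\le1/8$ and $c_Z\in[1/K,K]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Except in Lemma A.4 and Proposition A.4(ii), all constants and remainders depend on $(a,b,F)$ only through $r,s,L,\mu,K$, positive bounds on $\gamma$, and a majorant of $\bar B$ tending to zero. They are therefore uniform over $\mathcal P$.

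### A.1. Auxiliary lemmas

The image of a measure $\Gamma$ under $y\mapsto e^ty$ is denoted by $\Gamma^{[t]}$.

**Lemma A.1.** *Let $\Gamma$ be a finite signed measure with total mass zero.*

*(i) For any bounded $C^1$ function $\psi:\mathbb R\to\mathbb C$, $|\int\psi\,d\Gamma|\le\|\Gamma\|\sup_y(1+y^2)|\psi'(y)|$.*

*(ii) $\|G*\Gamma\|\le2(1+R^2)\|\Gamma\|$ for $G\in\mathcal G(R)$, and $\|\Gamma^{[t]}\|\le e^{|t|}\|\Gamma\|$.*

*(iii) If $X$ and $T$ are random variables with $|T|\le t$, the laws of $X$ and $e^TX$ are at distance at most $t/2$.*

*(iv) If $P$ is the empirical distribution of $N$ independent variables, then for $t>0$,*

$$\mathbb P\big(\|P-\mathbb EP\|>\pi(t+1/2)/\sqrt N\big)\le e^{-2t^2}.$$

*Proof.* Part (i) is an integration by parts. Part (ii) follows by changes of variables from the inequalities $1+y^2\le2(1+v^2)(1+(y+v)^2)$ and $e^t(1+y^2)\le e^{|t|}(1+e^{2t}y^2)$. In (iii), the distance is at most $\mathbb E|\arctan X-\arctan(e^TX)|$, and $|\partial_t\arctan(e^ty)|\le1/2$. In (iv), bounding the variance of the empirical distribution function by $1/(4N)$ gives $\mathbb E\|P-\mathbb EP\|\le\pi/(2\sqrt N)$. Changing one variable changes the norm by at most $\pi/N$, and the bounded differences inequality concludes. □

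We write $\operatorname{osc}_Qf=\sup_Qf-\inf_Qf$.

**Lemma A.2.** *Let $t>0$, $f\in\mathcal H^t(2L)$, and let $Q\subset Q^+$ be cubes with sides $\ell\le h\le1$. Then*

$$\operatorname{osc}_Qf\le C(\ell/h)\sup_{Q^+}|f|+Ch^t.$$

*Proof.* A Taylor polynomial $P$ of degree $\lceil t\rceil-1$ satisfies $\sup_{Q^+}|f-P|\le Ch^t$. By scaling and the equivalence of norms in finite dimension, $\sup_{Q^+}|\nabla P|\le Ch^{-1}\sup_{Q^+}|P|$. The two bounds give the result. □

**Lemma A.3.** *For independent real random variables $X_1,\dots,X_N$ and $y_0<y_1$,*

$$\mathbb E\sup_{y_0\le y\le y_1}\Big|\sum_i\big(\mathbb 1_{\{y<X_i\le y_1\}}-\mathbb P(y<X_i\le y_1)\big)\Big|\le4\Big(\sum_i\mathbb P(y_0<X_i\le y_1)\Big)^{1/2}.$$

*Proof.* Symmetrize with independent random signs, at the cost of a factor 2. Given the $X_i$, the supremum is at most the maximal modulus of a simple random walk with $N'=\operatorname{card}\{i:y_0<X_i\le y_1\}$ steps. By Doob's inequality, its mean is at most $2\sqrt{N'}$. Jensen's inequality concludes. □

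**Lemma A.4.** *Condition (A.4) implies (2.2), with $B(z)\sim(\theta/\rho)A(z^\theta/c_Z)$ as $z\to\infty$.*

*Proof.* The function $f(t)=\log U_Z(t)-\gamma\log t$ satisfies $(f(ty)-f(t))/A(t)\to(y^\rho-1)/\rho$ for all $y>0$. Since $\rho<0$, [15, Theorem B.2.2] shows that $f(\infty)$ is finite and that $f(t)-f(\infty)\sim A(t)/\rho$. Define $c_Z$ by $f(\infty)=\gamma\log c_Z$. For $t=1/\bar F_Z(z)$, we have $U_Z(t)\le z\le U_Z(t(1+A(t)^2))$. Hence

$$\log z=\gamma\log(c_Zt)+(1+o(1))A(t)/\rho.$$

This gives first $t\sim z^\theta/c_Z$, and then the result. □

### A.2. Preliminary results

The first proposition is the stability inequality. Its proof has two steps. The centre of the distribution shows that the two mixing measures have close moments. The upper tail then separates the change of scale from the difference of moments.

**Proposition A.1.** *Assume (2.2) and let $R_0,t_0>0$. There is $C>0$ such that, for all integers $p\ge1$, all $0\le R\le R_0$, all $G_1,G_2\in\mathcal G(R)$ and all $|t|\le t_0$,*

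$$|t|\le C\,p^{6(1+\theta)}\,\|G_1*F^{[t]}-G_2*F\|+C\,\frac{R^{p+1}}{(p+1)!}.$$

*Proof.* Put $H=G_1-G_2$, $\Theta=R^{p+1}/(p+1)!$ and

$$\Gamma=G_1*F^{[t]}-G_2*F=H*F+G_1*(F^{[t]}-F).\tag{A.1}$$

By Lemma A.1(ii,iii), $\|H*F\|\le\|\Gamma\|+C|t|$.

*Step 1: the moments of $H$.* Let $H_j=\int v^j\,dH(v)$, so that $H_0=0$, and let $P(\xi)=\sum_{j=1}^pH_j(\mathrm i\xi)^j/j!$. The Fourier transform of $H$ satisfies $|\hat H-P|\le2\Theta$ on $[-1,1]$. With $\tau=1/(2K)$, the characteristic function $\varphi$ of $Z$ satisfies

$$\operatorname{Re}\varphi\ge\tfrac78\cos\tfrac12-\tfrac18\ge\tfrac12\quad\text{on }[-\tau,\tau].$$

Let $\eta=\max_{[-\tau,\tau]}|P|=|P(\xi_0)|$. Markov's inequality states that the maximum modulus on $[-\tau,\tau]$ of the derivative of a polynomial of degree at most $p$ is at most $p^2/\tau$ times that of the polynomial. By iteration,

$$\max_{[-\tau,\tau]}|P'|\le p^2\eta/\tau,\qquad|H_j|\le(p^2/\tau)^j\eta\quad(1\le j\le p).\tag{A.2}$$

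Let $w=\tau/(8p^2)$ and choose an interval $[\xi_1-w,\xi_1+w]\subset[-\tau,\tau]$ containing $\xi_0$. On this interval, $|\hat H-P(\xi_0)|\le\eta/4+2\Theta$. Fix a $C^\infty$ probability density $\chi$ supported in $[-1,1]$, and set

$$\psi(y)=\int e^{\mathrm i(\xi_1+w\xi)y}\chi(\xi)\,d\xi=e^{\mathrm i\xi_1y}\hat\chi(wy).$$

Since $\hat\chi$ is a Schwartz function, $(1+y^2)|\psi'(y)|\le Cw^{-2}\le Cp^4$. On the other hand,

$$\Big|\int\psi\,d(H*F)\Big|=\Big|\int(\hat H\varphi)(\xi_1+w\xi)\chi(\xi)\,d\xi\Big|\ge\frac\eta2-\frac\eta4-2\Theta.$$

Lemma A.1(i) therefore gives

$$\eta\le Cp^4(\|\Gamma\|+|t|)+8\Theta.\tag{A.3}$$

*Step 2: a test function in the upper tail.* Let $\chi_p$ be the density of the sum of $p+1$ independent uniform variables on $[-\frac1{p+1},\frac1{p+1}]$. Define $\Psi$ by $\Psi(-\infty)=0$ and $\Psi'=\mathbb 1_{[2,5]}*\chi_p$. Then $\Psi$ is of class $C^{p+1}$. Its derivative takes values in $[0,1]$, vanishes outside $[1,6]$ and equals 1 on $[3,4]$. The derivative of each uniform density is a measure of total variation $p+1$, so

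$$|\Psi^{(j)}|\le(p+1)^{j-1},\qquad1\le j\le p+1.$$

Let $u=Tp^6$ and $\Psi_u=\Psi(\cdot/u)$, where $T\ge\max\{8R_0,2/\tau\}$ is large. The constants below do not depend on $T$.

Expand $v\mapsto\Psi_u(Z+v)$ to order $p$ on $[-R,R]$ and integrate with respect to $H$. The constant term disappears, and every term vanishes when $Z\le u/2$. Using (A.2), the inequality $p^2(p+1)\le\tau u$, and then (A.3), we get

$$\begin{aligned}\Big|\int\Psi_u\,d(H*F)\Big|&\le\bar F_Z(u/2)\Big(\sum_{j=1}^p\frac{|H_j|(p+1)^{j-1}}{j!\,u^j}+2\Theta\frac{(p+1)^p}{u^{p+1}}\Big)\\&\le Cu^{-\theta}\Big(\frac{p^2\eta}u+\Theta\Big)\le Cu^{-\theta}\Big(\frac{\|\Gamma\|+|t|}T+\Theta\Big).\end{aligned}\tag{A.4}$$

Next, for $|v|\le R$ and $|t'|\le t_0$,

$$\frac{d}{dt'}\mathbb E\,\Psi_u(v+e^{t'}Z)=\mathbb E\Big[\Psi'\Big(\frac{v+e^{t'}Z}u\Big)\frac{e^{t'}Z}u\Big]\ge\mathbb P\big(3u+R_0<e^{t'}Z\le4u-R_0\big)\ge cu^{-\theta}.$$

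Here the integrand is bounded and nonnegative, and the last inequality follows from (2.2) for $T$ large. Integrating in $t'$, and in $v$ with respect to $G_1$, gives

$$\Big|\int\Psi_u\,d\big(G_1*(F^{[t]}-F)\big)\Big|\ge c|t|u^{-\theta}.\tag{A.5}$$

Finally, $|\int\Psi_u\,d\Gamma|\le Cu\|\Gamma\|$ by Lemma A.1(i). Together with (A.1), (A.4) and (A.5), this yields

$$|t|\le Cu^{1+\theta}\|\Gamma\|+C(\|\Gamma\|+|t|)/T+C\Theta.$$

It remains to fix $T$ so large that $C/T\le1/2$. □

In the next two proofs, we put $\zeta_\ell=(\log n/(n\ell^d))^{1/2}$. Suppose that $\ell$ is a power of $1/2$ with $n^{-1/d}\log n\le\ell\le h_n(r\vee s)$. By (A.1), for $n$ large, the cubes $Q\in\mathcal Q_n$ of side $\ell$ have a union that is dense in $\Pi_n$ and contains $x_0$. They also satisfy $(\log n/N_Q)^{1/2}\le C\zeta_\ell$.

**Proposition A.2.** *Under (A.1)–(A.3), $\sup_{\Pi_n}|\hat a_n^{(\omega)}-a|\le C\delta_n$ with probability tending to one.*

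*Proof.* The case $r=0$ is trivial, so let $r>0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability at most $2n^{-2}\operatorname{card}(\mathcal Q_n)$,

$$\sup_z\Big|\frac1{N_Q}\sum_{i\in Q}\mathbb 1_{\{Z_i>z\}}-\bar F_Z(z)\Big|\le\Big(\frac{\log n}{N_Q}\Big)^{1/2}\quad\text{for all }Q\in\mathcal Q_n.\tag{A.6}$$

If $f^*$ is an element of the net within $1/n$ of $a$, then

$$\mathbb 1_{\{Z_i>e^L/n\}}\le\mathbb 1_{\{Y_i>f^*(x_i)\}}\le\mathbb 1_{\{Z_i>-e^L/n\}}.$$

By (A.6) and assumption (A.3), criterion (3.1) is at most $2\sqrt{\log n}$ at $f^*$ for $n$ large. The same then holds at $\hat a_n^{(\omega)}$.

Put $f=\hat a_n^{(\omega)}-a\in\mathcal H^r(2L)$ and $h=h_n(r)$. Let $\ell/h$ be a fixed power of $1/2$, and let $Q$ have side $\ell$. If $f\ge t>0$ on $Q$, then, for $i\in Q$, the inequality $Y_i>\hat a_n^{(\omega)}(x_i)$ implies $Z_i>te^{-L}$. Consequently $\mu-\bar F_Z(te^{-L})\le C\zeta_\ell$. Since $\zeta_\ell\to0$, assumption (A.3) gives $t\le C\zeta_\ell$. The case $f\le-t$ is symmetric. By Lemma A.2,

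$$\sup_Q|f|\le C\zeta_\ell+\operatorname{osc}_Qf\le C\zeta_\ell+C(\ell/h)\sup_{\Pi_n}|f|+Ch^r.$$

Take the maximum over $Q$, with $\ell/h$ small enough. This gives $\sup_{\Pi_n}|f|\le C(\zeta_h+h^r)\le C\delta_n$. □

**Proposition A.3.** *Under (A.1)–(A.3), $\sup_{\Pi_n}|\log(\hat b_n^{(\omega)}/b)|\le C\varepsilon_n$ with probability tending to one.*

*Proof.* Let $w_i=(a(x_i)-\hat a_n^{(\omega)}(x_i))/b(x_i)$. With probability tending to one, $\max_{i\in I_n}|w_i|\le R_n$. This is immediate if $r=0$, and follows from Proposition A.2 otherwise. We condition on fold $\omega+1$ and work on this event.

Let $G_Q\in\mathcal G(R_n)$ be the empirical distribution of the $w_i$, $i\in Q$. The measure $P_Q:=P_Q^{\log b}$ is the empirical distribution of the conditionally independent variables $Z_i+w_i$, and its conditional mean is $G_Q*F$. By Lemma A.1(iv), outside an event of probability at most $n^{-2}\operatorname{card}(\mathcal Q_n)$,

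$$\|P_Q-G_Q*F\|\le C(\log n/N_Q)^{1/2}\quad\text{for all }Q\in\mathcal Q_n.\tag{A.7}$$

Let $g^*$ be an element of the net within $1/n$ of $\log b$. By Lemma A.1(iii), (A.7) also holds for $P_Q^{g^*}$. Moreover,

$$G_{Q'}*P_Q^{g^*}-G_Q*P_{Q'}^{g^*}=G_{Q'}*(P_Q^{g^*}-G_Q*F)-G_Q*(P_{Q'}^{g^*}-G_{Q'}*F).$$

By Lemma A.1(ii), criterion (3.2) is thus at most $C\sqrt{\log n}$ at $g^*$, and hence at $\hat g$.

Put $f=\log b-\hat g\in\mathcal H^s(2L)$, so that $f(x_0)=0$, and let $h=h_n(s)$. Let $\ell\in[n^{-1/d}\log n,h]$ be a power of $1/2$. Denote by $\Omega$ the largest oscillation of $f$ on a cube of $\mathcal Q_n$ of side $\ell$. Take two such cubes, $Q\ni x$ and $Q'\ni x_0$.

The measure $P_Q^{\hat g}$ is the empirical distribution of the variables $e^{f(x_i)}(Z_i+w_i)$. Lemma A.1(ii,iii) and (A.7) give

$$\|P_Q^{\hat g}-(G_Q*F)^{[f(x)]}\|+\|P_{Q'}^{\hat g}-G_{Q'}*F\|\le C(\Omega+\zeta_\ell).$$

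The bound on the criterion provides $G,G'\in\mathcal G(R_n)$ with $\|G'*P_Q^{\hat g}-G*P_{Q'}^{\hat g}\|\le C\zeta_\ell$. Set $G_1=G'*G_Q^{[f(x)]}$ and $G_2=G*G_{Q'}$. Both belong to $\mathcal G((1+e^{2L})R_n)$, and

$$\|G_1*F^{[f(x)]}-G_2*F\|\le C(\Omega+\zeta_\ell).$$

Apply Proposition A.1 with $t=f(x)$, take the supremum over $x$, and use Lemma A.2. With $\kappa=6(1+\theta)$, we obtain for every $p\ge1$

$$\sup_{\Pi_n}|f|\le Cp^\kappa\Big(\frac\ell h\sup_{\Pi_n}|f|+h^s+\zeta_\ell\Big)+C\,\frac{((1+e^{2L})R_n)^{p+1}}{(p+1)!}.$$

If $r>0$, then $R_n$ decreases polynomially, so a fixed $p$ makes the last term at most $1/n$ for $n$ large. If $r=0$, the choice $p=\lceil\log n\rceil$ does the same.

Let $\ell\le h$ be the largest power of $1/2$ with $Cp^\kappa\ell/h\le1/2$. It exceeds $n^{-1/d}\log n$ for $n$ large, and $\zeta_\ell\le Cp^{\kappa d/2}\zeta_h$. We conclude that

$$\sup_{\Pi_n}|f|\le Cp^{\kappa(1+d/2)}(\log n/n)^{s/(2s+d)}\le C\varepsilon_n.\qquad\square$$

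The last proposition deals with the tail step. Put

$$u=(c_Zm/k)^\gamma,\qquad\varsigma_n=k^{-1/2}+\bar B(u/4)+(\delta_n/u)^{J+1}.$$

**Proposition A.4.** *Assume (A.1)–(A.3) and let $(k_n)$ be an intermediate sequence.*

*(i) We have $\hat\gamma_n-\gamma=O_{\mathbb P}(\varsigma_n)$ and, for $0<\alpha_n\le k/m$,*

$$\log\frac{\hat q_{n,Z}(\alpha_n)}{q_Z(\alpha_n)}=(\hat\gamma_n-\gamma)\log\frac k{m\alpha_n}+O_{\mathbb P}(\varsigma_n+\varepsilon_n).$$

*(ii) Suppose in addition that assumption (A.4) and (4.1) hold, and that $\sqrt kA(n/k)\to\beta\in\mathbb R$. Then $\varsigma_n=O(k^{-1/2})$ and $\sqrt k(\hat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(\beta\,\mathsf m_J,\sigma_J^2)$.*

*Proof.* For $i\in I_n^{(\omega)}$, write $\hat Z_i=\lambda_iZ_i+e_i$, where

$$\lambda_i=b(x_i)/\hat b_n^{(\omega)}(x_i),\qquad e_i=\big(a(x_i)-\hat a_n^{(\omega)}(x_i)\big)/\hat b_n^{(\omega)}(x_i).$$

These coefficients are functions of the other two folds. By Propositions A.2 and A.3, with probability tending to one, $|\log\lambda_i|\le C\varepsilon_n$ and $|e_i|\le C\delta_n$ throughout the fold. When this fails, replace all the pairs $(\lambda_i,e_i)$ of that fold by $(1,0)$. They remain functions of the other two folds, so we may assume that the bounds always hold.

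*Step 1: the tail empirical process.* For $y\ge1/2$, let $\pi_i(y)=\bar F_Z((uy-e_i)/\lambda_i)$. By (2.2),

$$\pi_i(y)=\frac km\lambda_i^\theta\Big(y-\frac{e_i}u\Big)^{-\theta}\Big(1+B\Big(\frac{uy-e_i}{\lambda_i}\Big)\Big)=\frac kmy^{-\theta}(1+o(1)),\tag{A.8}$$

where the $o(1)$ term has a deterministic bound, uniform in $i$ and $y$. With sums over $I_n$, define

$$\hat S(y)=\frac1k\sum_i\mathbb 1_{\{\hat Z_i>uy\}},\qquad\bar S(y)=\frac1k\sum_i\pi_i(y),\qquad W=\sqrt k(\hat S-\bar S),$$

and $W_0(y)=k^{-1/2}\sum_i(\mathbb 1_{\{Z_i>uy\}}-\bar F_Z(uy))$.

The contribution of one fold to $W$, or to $W-W_0$, is a sum of independent centred terms conditionally on the other two folds. The events $\{\hat Z_i>uy\}$ and $\{Z_i>uy\}$ are conditionally nested. The difference of their indicators thus has conditional variance at most $|\pi_i(y)-\bar F_Z(uy)|$. Adding the three contributions, (A.8) and Lemma A.3 give, for $y\ge1/2$ and $0<t\le1/2$,

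$$\begin{gathered}\mathbb E|W(y)|\le Cy^{-\theta/2},\qquad\mathbb E|W(y)-W_0(y)|\le o(1)\,y^{-\theta/2},\\ \mathbb E\sup_{|y-1|\le t}|W(y)-W(1)|\le C(t+o(1))^{1/2}.\end{gathered}\tag{A.9}$$

*Step 2: expansion of $\bar S$.* Let $\Lambda=m^{-1}\sum_i\lambda_i^\theta$, so that $|\log\Lambda|\le C\varepsilon_n$. The function

$$\xi\mapsto\log\Big(\frac1{m\Lambda}\sum_i\lambda_i^\theta(1-\xi e_i/u)^{-\theta}\Big)$$

vanishes at $0$. It is analytic and bounded by 1 on a complex disc of radius $cu/\delta_n$, which tends to infinity. Denote its Taylor coefficients by $c_j/j$, $j\ge1$. By Cauchy's estimates, $|c_j|\le C(\delta_n/u)^j$ for $j\le J$, and the remainder after order $J$ is $O((\delta_n/u)^{J+1})$ for $|\xi|\le2$. Set

$$S^*(y)=\Lambda y^{-\theta}\exp\Big(\sum_{j=1}^J\frac{c_j}jy^{-j}\Big).$$

Uniformly in $y\ge1/2$, we have $S^*(y)=y^{-\theta}(1+o(1))$ and

$$\bar S(y)-S^*(y)=\frac1m\sum_i\lambda_i^\theta\Big(y-\frac{e_i}u\Big)^{-\theta}B\Big(\frac{uy-e_i}{\lambda_i}\Big)+O\big(y^{-\theta}(\delta_n/u)^{J+1}\big).\tag{A.10}$$

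The arguments of $B$ exceed $u/4$ for $n$ large. By (A.9) and (A.10), the difference $\Delta=\hat S-S^*$ therefore satisfies

$$\sup_{|y-1|\le1/2}|\Delta(y)|+\int_{1/2}^\infty|\Delta(y)|\frac{dy}y=O_{\mathbb P}(\varsigma_n).\tag{A.11}$$

In particular, $\hat S(y)-y^{-\theta}\to0$ in probability near $y=1$, so $\hat y:=\hat u_n/u\to1$ in probability. Since $\hat S(\hat y)\le1\le\hat S(\hat y-)$ and $S^*$ is continuous,

$$\Delta(\hat y)\le1-S^*(\hat y)\le\Delta(\hat y-).\tag{A.12}$$

*Step 3: the linear system.* By (A.11),

$$M_j=\int_{\hat y}^\infty(\hat y/y)^j\hat S(y)\frac{dy}y=\frac1{\theta+j}+o_{\mathbb P}(1).$$

The matrix of (3.3) is thus $\Sigma+o_{\mathbb P}(1)$, where $\Sigma=((\theta+j+j')^{-1})_{0\le j,j'\le J}$. This is the Gram matrix of $1,v,\dots,v^J$ in $L^2([0,1],v^{\theta-1}dv)$. It is invertible, uniformly for $\theta$ in compact subsets of $(0,\infty)$.

Put $\vartheta_0=\theta$ and $\vartheta_j=c_j\hat y^{-j}$ for $1\le j\le J$, and let

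$$\phi_j(y)=(\hat y/y)^j\Big(j+\sum_{j'=0}^J\vartheta_{j'}(\hat y/y)^{j'}\Big).$$

The derivative of $y\mapsto-(\hat y/y)^jS^*(y)$ is $\phi_j(y)S^*(y)/y$. Hence $\int_{\hat y}^\infty\phi_jS^*\,dy/y=S^*(\hat y)$, and (3.3) can be rewritten as

$$\sum_{j'=0}^JM_{j+j'}(\hat\theta_{j'}-\vartheta_{j'})=1-S^*(\hat y)-\int_{\hat y}^\infty\phi_j(y)\Delta(y)\frac{dy}y.\tag{A.13}$$

By (A.11) and (A.12), the right-hand side is $O_{\mathbb P}(\varsigma_n)$. So are all the differences $\hat\theta_j-\vartheta_j$, and hence $\hat\gamma_n-\gamma$.

Next, $\log S^*(\hat y)=O_{\mathbb P}(\varsigma_n)$ by (A.12). It follows that

$$\log\hat y-\hat\gamma_n\sum_{j=1}^J\frac{\hat\theta_j}j=\gamma\log\Lambda+O_{\mathbb P}(\varsigma_n)=O_{\mathbb P}(\varepsilon_n+\varsigma_n).$$

For $\alpha_n\le k/m$, we have $(c_Z/\alpha_n)^\gamma\ge u$, and inverting (2.2) gives

$$\log q_Z(\alpha_n)=\log u+\gamma\log\frac k{m\alpha_n}+O(\bar B(u/4)).$$

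The last two displays and the definition of $\hat q_{n,Z}$ prove (i).

*Step 4: the limit law.* We now work under the assumptions of (ii). By Lemma A.4 and $m\sim n$, we have $\sqrt kB(u)\to\theta\beta/\rho$. Moreover, $|B|$ is regularly varying with the negative index $\rho\theta$. Thus $B(uy)/B(u)\to y^{\rho\theta}$ uniformly in $y\ge1/4$, see [3, Theorem 1.5.2]. Together with (4.1), this gives $\varsigma_n=O(k^{-1/2})$. By (A.10), uniformly in $y\ge1/2$,

$$\sqrt k\,\Delta(y)=W(y)+y^{-\theta}\big((\theta\beta/\rho)y^{\rho\theta}+o(1)\big).$$

We use (A.9), (A.11), (A.12), $\hat y\to1$ and $\vartheta_j\to0$ for $j\ge1$. They show that $\sqrt k$ times the right-hand side of (A.13) equals

$$\Xi_j-\frac{\theta^2\beta}{j+\theta(1-\rho)}+o_{\mathbb P}(1),\qquad\Xi_j=W_0(1)-(j+\theta)\int_1^\infty y^{-j-1}W_0(y)\,dy.$$

Here $\Xi_j=k^{-1/2}\sum_i\big(g_j(Z_i/u)-\mathbb Eg_j(Z/u)\big)$, with

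$$g_j(y)=\mathbb 1_{\{y>1\}}\Big(1-(j+\theta)\int_1^yt^{-j-1}dt\Big).$$

Given $Z>u$, the variable $Z/u$ converges in law to $X$ with $\mathbb P(X>y)=y^{-\theta}$, $y\ge1$. By (2.2), all moments of its logarithm stay bounded. Direct integration gives $\mathbb Eg_j(X)=0$ and $\mathbb Eg_j(X)g_{j'}(X)=\theta/(\theta+j+j')$. Since $m\bar F_Z(u)\sim k$, Lyapunov's theorem yields $(\Xi_0,\dots,\Xi_J)\xrightarrow{d}\mathcal N(0,\theta\Sigma)$.

Let $(z_0,\dots,z_J)$ be the first row of $\Sigma^{-1}$, and set $\Phi(x)=\sum_{j=0}^Jz_j/(x+j)$. We have shown that

$$\sqrt k(\hat\theta_0-\theta)\xrightarrow{d}\mathcal N\big(-\theta^2\beta\,\Phi(\theta(1-\rho)),\ \theta z_0\big).$$

The function $\Phi(x)\prod_{j=0}^J(x+j)$ is a polynomial of degree at most $J$. It is determined by the relations $\Phi(\theta)=1$ and $\Phi(\theta+j)=0$ for $1\le j\le J$, which give

$$\Phi(x)=\frac\theta x\prod_{j=1}^J\frac{(\theta+j)(\theta+j-x)}{j(x+j)}.$$

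Thus $\Phi(\theta(1-\rho))=\mathsf m_J$, and the residue at $0$ is $z_0=\theta\prod_{j=1}^J(1+\theta/j)^2$. The delta method, applied to $\hat\gamma_n=1/\hat\theta_0$, concludes. □

### A.3. Proofs of main results

*Proof of Theorem 4.1.* Apply Propositions A.2 and A.3 to each of the three values of $\omega$. □

*Proof of Theorem 4.2.* The convergence is Proposition A.4(ii). If $(J+1)\gamma>-\rho$, regular variation gives $(k/n)^{(J+1)\gamma}=o(|A(n/k)|)$. Since $\delta_n\le1$ and $\sqrt kA(n/k)$ is bounded, (4.1) follows. □

*Proof of Theorem 4.3.* We have the identity

$$\frac{\tilde q_{n,Y}(\alpha_n\mid x)}{q_Y(\alpha_n\mid x)}-1=\frac{\hat a_n^{(0)}(x)-a(x)}{q_Y(\alpha_n\mid x)}+\frac{b(x)q_Z(\alpha_n)}{q_Y(\alpha_n\mid x)}\Big(\frac{\hat b_n^{(0)}(x)}{b(x)}\,\frac{\hat q_{n,Z}(\alpha_n)}{q_Z(\alpha_n)}-1\Big).\tag{A.14}$$

Uniformly in $x$, $q_Y(\alpha_n\mid x)\sim b(x)q_Z(\alpha_n)\ge c\alpha_n^{-\gamma}$. By Theorem 4.1, uniformly on $\Pi_n$, the first term is $O_{\mathbb P}(\alpha_n^\gamma\delta_n)$ and $\hat b_n^{(0)}/b=1+O_{\mathbb P}(\varepsilon_n)$. Both errors are $o_{\mathbb P}(1/v_n)$ by (4.2).

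Proposition A.4 and $m\sim n$ give

$$v_n\log\frac{\hat q_{n,Z}(\alpha_n)}{q_Z(\alpha_n)}=\sqrt k(\hat\gamma_n-\gamma)(1+o(1))+O_{\mathbb P}\Big(\frac1{\log(k/(n\alpha_n))}+v_n\varepsilon_n\Big)=\sqrt k(\hat\gamma_n-\gamma)+o_{\mathbb P}(1).$$

Since $v_n\to\infty$, the logarithm may be replaced by $\hat q_{n,Z}(\alpha_n)/q_Z(\alpha_n)-1$. Substituting into (A.14) proves the first assertion, and Theorem 4.2 gives the second. □

*Proof of Theorem 4.4.* (i) Uniformly over $\mathcal P$, we have $u\asymp(n/k)^\gamma$. Therefore

$$\bar B(u/4)+(\delta_n/u)^{J+1}\le C(k/n)^{-\rho}\le Ck^{-1/2}.$$

Proposition A.4(i) gives $\hat\gamma_n-\gamma=O_{\mathbb P}(k^{-1/2})$ and $\log(\hat q_{n,Z}(\alpha_n)/q_Z(\alpha_n))=O_{\mathbb P}(v_n^{-1}+\varepsilon_n)$, uniformly over $\mathcal P$. The result follows from (A.14) and Propositions A.2 and A.3.

(ii) It suffices to prove the bound for each of the three terms separately. A relative error $\eta\le1/2$ implies a logarithmic error of at most $2\eta$. We may thus measure the separation between two models by the uniform distance on $\Pi_n$ between their functions $\log q_Y(\alpha_n\mid\cdot)$.

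We use [18, Theorems 2.2 and 2.5]. Consider models pairwise separated by $2\eta$. Any estimator has an error of at least $\eta$ under one of them, with probability bounded away from zero, in each of the following cases:

- there are two models, and their Kullback–Leibler divergence is bounded;
- there are $N+1\ge3$ models, and each has divergence at most $(\log N)/10$ from the first one.

Let $\theta_1=1/\gamma_1$. Fix a law $F_0$ with $\bar F_0(0)=\mu$ and a positive $C^\infty$ density $f_0$ that is proportional to $|z|^{-1-\theta_1}$ on each of $(-\infty,-1]$ and $[1,\infty)$. Write $\bar F_0(z)=c_*z^{-\theta_1}$ for $z\ge1$. The base model $(0,1,F_0)$ belongs to $\mathcal P$ for $K$ large.

The first two derivatives in $t$ of $\log f_0(z-t)$ and of $\log(e^{-t}f_0(e^{-t}z))$ are bounded, and the corresponding scores are centred. Hence shifting $F_0$ by $t$, or rescaling it by $e^t$, produces a divergence of at most $Ct^2$.

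*The tail term.* We keep $a=0$ and $b=1$ and follow [16]. Define $u$ by $\bar F_0(u)=k/n$, and $\theta'$ by $1/\theta'=\gamma_1+k^{-1/2}$. Let $F_1$ coincide with $F_0$ on $(-\infty,u]$, and put $\bar F_1(z)=(k/n)(z/u)^{-\theta'}$ for $z>u$.

The law $F_1$ satisfies (2.2) with $c_Z=c_*u^{\theta'-\theta_1}\to c_*$, and $B=0$ on $[u,\infty)$. For $1\le z\le u$,

$$0\le B(z)=(u/z)^{\theta_1-\theta'}-1\le Ck^{-1/2}\log(u/z)\le Ck^{-1/2}(u/z)^{-\rho\theta'}\le Cz^{\rho\theta'},$$

because $k^{-1/2}\log u\to0$ and $u^{-\rho\theta'}\le u^{-\rho\theta_1}\le C\sqrt k$. So $(0,1,F_1)\in\mathcal P$ for $K$ and $n$ large. The divergence between the two samples is

$$k\big(\theta_1/\theta'-1-\log(\theta_1/\theta')\big)=O(1),$$

and the separation is $k^{-1/2}\log(k/(n\alpha_n))=1/v_n$.

*The dispersion term.* Fix a closed cube in the interior of $\Pi$ that does not contain $x_0$. It lies in $\Pi_n$ for $n$ large. With $h=h_n(s)$, it contains at least $ch^{-d}$ disjoint cubes of side $h$. At least half of these contain no more than $Cnh^d$ design points each.

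On each such cube, take a translated and rescaled copy $\phi$ of a fixed nonnegative $C^\infty$ bump, supported in the cube and of height $c_1h^s$. For $c_1$ small, $(0,e^\phi,F_0)\in\mathcal P$. Its divergence from the base model is at most $Cc_1^2nh^{2s+d}\le Cc_1^2\log n$. The number $N$ of these alternatives satisfies $\log N\ge c\log n$, so the second case above applies for $c_1$ small. The separation is $c_1h^s\asymp(\log n/n)^{s/(2s+d)}$.

*The regression term.* If $r>0$, repeat the previous construction with $h=h_n(r)$, bumps of height $c_1h^r$, and the models $(\phi,1,F_0)$. The separation is

$$\log\big(1+c_1h^r/q_Z(\alpha_n)\big)\ge c\,\alpha_n^{\gamma_1}\delta_n.$$

If $r=0$, compare the base model with $(L\mathbb 1_{\{x\}},1,F_0)$ for any $x\in\Pi_n$. At most one observation is affected, so the divergence is bounded. The separation is $\log(1+L/q_Z(\alpha_n))\ge c\,\alpha_n^{\gamma_1}$. □
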